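\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[hidelinks]{hyperref}

\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\ind}{\mathds{1}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bs}{\boldsymbol{s}^\star}
\newcommand{\Vs}{\boldsymbol{V}^\star}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
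\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Nlb}{\underline{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\sqed}{\hfill$\star$}

\title{Multi-criteria scenario theory without non-degeneracy:\\
decoupled individual risks and sharp joint risk bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-criteria scenario decision making, one decision is computed from $m$ independent datasets, and its $m$ risks are certified from the numbers of scenarios that support it. The existing theory, due to Garatti et al., requires non-degeneracy. We show that its one-sided certificates hold with the same confidence for every consistent decision scheme, and that its two-sided certificates need non-degeneracy only for the criteria that are bounded from below. For monotone schemes, which include convex and non-convex robust optimization, we prove a stronger decoupling theorem: however the decision couples the criteria, the risks are jointly dominated by order statistics of $m$ independent uniform samples. This gives the exact worst-case probability of every upward-closed pattern of certificate failures. It also gives a confidence exponentially close to one in $m$ for some regions to which the earlier theorem assigns confidence zero. Finally, for non-degenerate problems with $m$ datasets of size $N$ and at most $K$ support scenarios, we determine the worst-case tail of the joint risk within the factor $(1-K/N)^{-1/2}$, for every $m$.

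\medskip\noindent\textbf{Keywords} data-driven decision making $\cdot$ scenario approach $\cdot$ multi-agent systems $\cdot$ stochastic domination $\cdot$ polynomial method
\end{abstract}

\section{Introduction}\label{sec:intro}

Decisions in engineering are often taken when the only available description of uncertainty is a record of its past occurrences. A decision tuned to such a record may fail on new cases, so it should come with a bound on its probability of failure, called its risk. When data are scarce, it matters that this bound can be computed without setting any of them aside.

The scenario approach supplies bounds of this kind. For convex programs, the risk is controlled by the number of variables \cite{CC05,CG08}. Later work replaced this number with the observed \emph{complexity}, the number of scenarios needed to reproduce the decision, first under a non-degeneracy condition \cite{CG18,GC22} and then without it \cite{GC25}. The tightness and the rate of the resulting certificates are studied in \cite{PT26,GC26}. Most recently, Calafiore \cite{Cal26b} found the exact worst-case confidence of every non-decreasing complexity-based upper bound for ordered decision rules, a class that contains scenario programs, and extended the result to nested families of tests \cite{Cal26c}. All these results concern one i.i.d.\ dataset.

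In multi-agent problems there are several criteria, each enforced through its own dataset. One then wants to certify the vector of \emph{individual risks}, and also the \emph{joint risk} that some criterion is violated. Treating the criteria one at a time, as in \cite{FMPG20}, is conservative. A collective theory was developed by Garatti, Falsone, Manieri, Car\`e, Campi and Prandini \cite{source}. Their main theorem states that the risk vector lies in a complexity-dependent region with probability at least the value $\gamma^\star$ of a linear program. It assumes non-degeneracy, which easily fails for discrete uncertainty or non-convex programs, and the removal of this assumption is left open there. Exact laws for several risks are derived in \cite[Section~9]{Cal26a}, under a structural condition on the scenarios that determine the decision.

This article improves the main theorem of \cite{source} in its hypotheses and in its conclusion. First, we remove non-degeneracy from the one-sided certificates, with no loss of confidence, through a statement that contains the theorem of \cite{source} as a special case (Theorem~\ref{thm:general}). Second, for monotone schemes, degenerate or not, we prove that the individual risks are jointly dominated by order statistics of \emph{independent} uniform samples (Theorem~\ref{thm:decoupling}). The resulting confidence is never below the one-sided value of $\gamma^\star$, and it is exact for upward-closed patterns of failures of individual certificates. Third, we bound the joint risk a priori within an explicit factor of the worst case, uniformly in the number of criteria (Proposition~\ref{prop:apriori}), and we give a counterpart for degenerate problems (Proposition~\ref{prop:degenerate}).

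For one criterion, the upper bound by an order statistic is due to Calafiore \cite[Theorem~1]{Cal26b}. The new point is the independence across criteria. It cannot be obtained by applying the single-criterion theory to each dataset while the others are held fixed: Example~\ref{ex:hats} gives a scheme to which that theory applies for every criterion and for which the domination is false.

\subsection*{Structure of the paper}
Section~\ref{sec:setting} sets out the framework. Section~\ref{sec:individual} recalls the known bounds on the individual risks and presents the two main theorems. Section~\ref{sec:joint} deals with the joint risk, and Section~\ref{sec:conclusions} concludes. The proofs are in the Appendix.

\subsection*{Mathematical notation}
We write $\bbN=\{1,2,\dots\}$ and $\bbN_0=\bbN\cup\{0\}$. Bold symbols are vectors with $m$ components, and $\bone$ is the vector of ones. Inequalities between vectors and the minimum $\wedge$ act component-wise. We set $|\bk|=\sum_ik_i$, $\bv^{\bh}=\prod_iv_i^{h_i}$ with $0^0=1$, and $\binom{\bh}{\bk}=\prod_i\binom{h_i}{k_i}$, which vanishes unless $\bk\le\bh$. The binomial and Poisson distribution functions are
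\[
B(n,t;k)=\sum_{j=0}^k\binom nj t^j(1-t)^{n-j},\qquad \Pi(x;k)=e^{-x}\sum_{j=0}^k\frac{x^j}{j!}.
\]
The law of one scenario is $\bbP$, while $\Pr$ and $\E$ refer to all the data and to any auxiliary randomness. Equal entries in different positions of a list count as different elements. All sets and maps are assumed measurable.

\section{Problem formulation and definitions}\label{sec:setting}

\subsection{Mathematical setup}
We use the framework of \cite{source}. Decisions belong to a set $\cZ$, and the uncertain parameter $\delta\in\Delta$ has an unknown law $\bbP$. For $i=1,\dots,m$, the set $\cZ_i(\delta)\subseteq\cZ$ contains the decisions that meet criterion $i$ under $\delta$. A \emph{scenario} is a pair $(\delta,i)$, where $i$ is its label, and $z$ is \emph{appropriate} for it if $z\in\cZ_i(\delta)$.

A \emph{dataset} $\cD=(\cD_1,\dots,\cD_m)$ of size $\bh\in\bbN_0^m$ consists of a list $\cD_i$ of $h_i$ scenarios with label $i$, for each $i$. It is \emph{i.i.d.} if all its $\delta$'s are independent with law $\bbP$. We write $\cD\subseteq\cD'$ if $\cD$ is obtained by deleting scenarios from $\cD'$. A decision scheme is a map $\cM$ from datasets to $\cZ$.\footnote{Empty lists are allowed, as they are in the proofs of \cite{source}.} The following is a compact form of \cite[Assumption~1]{source}.

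\begin{assum}[Consistency]\label{ass:cons}
The decision $\cM(\cD)$ does not depend on the order within each list. If $\cD\subseteq\cD'$, then $\cM(\cD')=\cM(\cD)$ if and only if $\cM(\cD)$ is appropriate for every scenario in $\cD'\setminus\cD$. \sqed
\end{assum}

Some of our results use one further property.

\begin{assum}[Monotonicity]\label{ass:mono}
There is a partial order $\preceq$ on $\cZ$ such that $\cD\subseteq\cD'$ implies $\cM(\cD)\preceq\cM(\cD')$. \sqed
\end{assum}

The main example is the robust program
\begin{equation}\label{eq:program}
\min_{z\in\cZ}\ c(z)\quad\text{s.t.}\quad z\in\cZ_i(\delta)\ \text{ for all }(\delta,i)\in\cD .
\end{equation}
Suppose that it always has a solution, with ties broken by a fixed order. The solution is then the least feasible element in a fixed total order on $\cZ$, so both assumptions hold. No convexity and no condition on $\bbP$ are needed. Consistent monotone schemes are multi-criteria versions of LP-type problems, or acyclic violator spaces \cite{GMRS08}, and of the ordered rules of \cite{Cal26b}.

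\subsection{The risk certification problem}
\begin{defn}[Risks]
The individual risks of $z$ are $V_i(z)=\bbP\{\delta:z\notin\cZ_i(\delta)\}$, and they form the vector $\bV(z)$. The joint risk is $V(z)=\bbP\{\delta:z\notin\bigcap_i\cZ_i(\delta)\}$. \sqed
\end{defn}

\begin{defn}[Support lists and support scenarios]
A support list of $\cD$ is any $\cS\subseteq\cD$ with $\cM(\cS)=\cM(\cD)$. A support scenario of $\cD$ is a scenario whose deletion alone changes the decision. \sqed
\end{defn}

Every support list contains all the support scenarios, but these alone may fail to reproduce the decision. We exclude this only for a chosen set of criteria $\cI\subseteq\{1,\dots,m\}$, which may be empty.

\begin{assum}[Non-degeneracy on $\cI$]\label{ass:nd}
For an i.i.d.\ dataset of any size, with probability one, the decision is unchanged when all scenarios with label in $\cI$ that are not support scenarios are deleted. \sqed
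\end{assum}

For $\cI=\emptyset$ the assumption is void, and this is the default when it is not invoked. For $\cI=\{1,\dots,m\}$ it is \cite[Assumption~2]{source}, and we then call the problem \emph{non-degenerate}.

From now on, $\cD$ is an i.i.d.\ dataset of size $\bN\in\bbN^m$ unless stated otherwise, and we write $z^\star=\cM(\cD)$, $\Vs=\bV(z^\star)$ and $\Nlb=\min_iN_i$.

\begin{defn}[Complexity]
Fix any rule that selects a support list $\cS$ of $\cD$ such that, with probability one, $\cS_i$ consists of the support scenarios in $\cD_i$ for each $i\in\cI$. The complexity $\bs=(s_1^\star,\dots,s_m^\star)$ is the size of $\cS$. \sqed
\end{defn}

For non-degenerate problems this is the complexity of \cite{source}. For $\cI=\emptyset$ any support list can be used, for instance one found by greedy deletion. Given regions $\cR(\bk)\subseteq[0,1]^m$, $\bk\le\bN$, our task is to bound $\Pr\{\Vs\in\cR(\bs)\}$ from below, uniformly in $\bbP$ and $\cM$.

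\section{Individual risks assessment}\label{sec:individual}

\subsection{Available assessments}
Call a pair $(\bk,\bv)$, with $\bk\le\bN$ and $\bv\in[0,1]^m$, \emph{admissible} if $(\bone-\bv)^{\bN-\bk}>0$. For such pairs, let
\[
\mu_{\bh}(\bk,\bv)=\frac{\binom{\bh}{\bk}}{\binom{\bN}{\bk}}(\bone-\bv)^{\bh-\bN}\quad\text{if }\bh\ge\bk,
\]
and $\mu_{\bh}(\bk,\bv)=0$ otherwise. Note that $\mu_{\bN}=1$. For $\bH\ge\bN$, define
\begin{equation}\label{eq:gstar}
\begin{aligned}
\gamma^\star(\bH)=\sup_{\{\lambda_{\bh}\}}\ \ &\sum_{\bh\le\bH}\lambda_{\bh}\\
\text{s.t.}\ \ &\sum_{\bh\le\bH}\lambda_{\bh}\,\mu_{\bh}(\bk,\bv)\le\ind_{\cR(\bk)}(\bv)\quad\text{for all admissible }(\bk,\bv),\\
&\lambda_{\bN}\le1,\qquad\lambda_{\bh}\le0\ \text{ for }\bh\ne\bN .
\end{aligned}
\end{equation}

\begin{thm}[{\cite[Theorem~2]{source}}]\label{thm:source}
For a consistent, non-degenerate problem and any $\bH\ge\bN$, it holds that $\Pr\{\Vs\in\cR(\bs)\}\ge\gamma^\star(\bH)$. \sqed
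\end{thm}

With $\bH=\bN$, the left-hand side of the constraint in \eqref{eq:gstar} is non-increasing in $\bv$. This is the \emph{one-sided} case, which yields upper bounds on the risks. Taking $H_i>N_i$ allows one to bound $V_i^\star$ from below as well.

The second benchmark concerns $m=1$. Let $U_{(1)}\le\dots\le U_{(N)}$ be the order statistics of $N$ independent uniform variables on $[0,1]$. For non-decreasing levels $\eps(0),\dots,\eps(N)$ with $\eps(N)=1$, \cite[Theorem~1]{Cal26b} shows that the supremum of $\Pr\{V^\star>\eps(s^\star)\}$ over ordered rules is the probability that $U_{(k+1)}>\eps(k)$ for some $k<N$. Our proofs do not rely on either benchmark.

\subsection{Collective assessment without non-degeneracy}

\begin{thm}\label{thm:general}
Let Assumptions~\ref{ass:cons} and~\ref{ass:nd} hold, and let $\bH\ge\bN$ satisfy $H_i=N_i$ for all $i\notin\cI$. Then
\[
\Pr\{\Vs\in\cR(\bs)\}\ge\gamma^\star(\bH).
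\]
In particular, $\Pr\{\Vs\in\cR(\bs)\}\ge\gamma^\star(\bN)$ under Assumption~\ref{ass:cons} alone, for any choice of the support list. \sqed
\end{thm}

Theorem~\ref{thm:source} is the case $\cI=\{1,\dots,m\}$. The case $\cI=\emptyset$ is the extension left open in \cite{source}; for $m=1$ it is due to Garatti and Campi \cite{GC25}. The proof compares the decision with the one taken on a random subsample, in the spirit of the sampling lemma of G\"artner and Welzl \cite{GW01}.

\begin{rem}
The restriction on $\bH$ cannot be dropped. Take $m=1$, let $\delta$ be uniform on $\{1,\dots,d\}$, and let the decision be the set of observed values, appropriate for its own elements. With probability tending to one as $N\to\infty$, the risk is $0$ and the smallest support list has size $d$. Now $\lambda_N=1$ and $\lambda_{2N}=-\beta$ give $\gamma^\star(2N)\ge1-\beta$ for the regions defined by $\beta\mu_{2N}\le1$. Since $\mu_{2N}(d,0)\ge2^d$, these regions exclude the typical outcome when $2^d>1/\beta$. \sqed
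\end{rem}

\subsection{Decoupling of the individual risks}
An \emph{array} is a family $u=(u_{ij})$ with $m$ rows, where row $i$ has $N_i$ entries. Let $U$ be an array of independent uniform variables on $[0,1]$. We denote by $U_{i,(j)}$ the $j$-th smallest entry in row $i$, and set $U_{i,(0)}=0$ and $U_{i,(N_i+1)}=1$.

With a pair $(\bk,\bv)$ we associate two random arrays with independent entries. In row $i$ of $Y^-(\bk,\bv)$, the first $k_i$ entries are $0$ and the others are uniform on $[v_i,1]$. The array $Y^+(\bk,\bv)$ is defined in the same way, except that the first $k_i$ entries equal $v_i$. The idea is to picture the violations of criterion $i$ as the interval $[0,v_i)$, which the scenarios outside the support list avoid.

Let $\Phi$ be the class of bounded, non-negative functions of arrays in $[0,1]$ that are non-decreasing in each entry and invariant under permutations within rows. For $\phi\in\Phi$, put $\phi^\pm(\bk,\bv)=\E\,\phi(Y^\pm(\bk,\bv))$. The next theorem is our main result.

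\begin{thm}[Decoupling]\label{thm:decoupling}
Let Assumptions~\ref{ass:cons} and~\ref{ass:mono} hold.
\begin{enumerate}
\item[(a)] For any choice of the support list and every $\phi\in\Phi$,
\begin{equation}\label{eq:dom}
\E\,\phi^-(\bs,\Vs)\le\E\,\phi(U).
\end{equation}
Moreover, $(\bs,\Vs)$ and $U$ can be realized on one probability space so that, almost surely,
\begin{equation}\label{eq:coupling}
V_i^\star\le U_{i,(s_i^\star+1)}\qquad\text{for all }i=1,\dots,m.
\end{equation}
\item[(b)] If the problem is also non-degenerate, then $\E\,\phi^+(\bs,\Vs)\ge\E\,\phi(U)$ for every $\phi\in\Phi$. Moreover, there is a possibly different realization in which $V_i^\star\ge U_{i,(s_i^\star)}$ for all $i$, almost surely. \sqed
\end{enumerate}
\end{thm}

The rows of $U$ are independent, although all the risks belong to the same decision. The proof is a dimension count in a space of polynomials. It follows the tradition of the algebraic proofs of the skew set-pair inequality by Frankl \cite{Fra82} and Kalai \cite{Kal84}, of its multipartite version by Alon \cite{Alo85}, and of the polynomial proof by Blokhuis \cite{Blo90}. As in \cite{Cal26b}, we work in a finite population and pass to the limit.

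For arbitrary regions, \eqref{eq:dom} gives the following replacement for \eqref{eq:gstar}.

\begin{cor}\label{cor:region}
Let $\gamma^\dagger$ be the supremum of $1-\E\,\phi(U)$ over the $\phi\in\Phi$ such that $\phi^-(\bk,\bv)\ge1$ for all admissible $(\bk,\bv)$ with $\bv\notin\cR(\bk)$. Under Assumptions~\ref{ass:cons} and~\ref{ass:mono},
\[
\Pr\{\Vs\in\cR(\bs)\}\ \ge\ \gamma^\dagger\ \ge\ \gamma^\star(\bN).
\]
\sqed
\end{cor}

\subsection{Exactness and comparison}
Suppose that each criterion has its own certificate, given by levels $0\le\eps_i(0)\le\dots\le\eps_i(N_i)=1$. Let
\[
J^\star=\{i:V_i^\star>\eps_i(s_i^\star)\},\qquad
\beta_i=\Pr\{U_{i,(k+1)}>\eps_i(k)\text{ for some }k<N_i\}.
\]
Thus $J^\star$ is the set of criteria whose certificates fail, and $\beta_i$ is the worst-case failure probability of certificate $i$ in a problem with a single criterion.

\begin{cor}\label{cor:exact}
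Let $J$ be a random set that contains each $i$ independently with probability $\beta_i$. For every family $\mathfrak F$ of subsets of $\{1,\dots,m\}$ that is closed under taking supersets,
\[
\sup\,\Pr\{J^\star\in\mathfrak F\}=\Pr\{J\in\mathfrak F\},
\]
where the supremum is over all problems satisfying Assumptions~\ref{ass:cons} and~\ref{ass:mono}. The supremum is the same over the non-degenerate ones. \sqed
\end{cor}

For instance, the exact confidence with which all certificates hold is $\prod_i(1-\beta_i)$. If all $\beta_i$ equal $\beta_0$, the exact confidence with which at most $r$ of them fail is $B(m,\beta_0;r)$. Coupling the criteria through a common decision therefore never makes these events less likely than they are for the worst $m$ separate problems. The gain over Theorem~\ref{thm:source} can be as large as possible.

\begin{exmp}\label{ex:gap}
Let $\bN=N\bone$ and $1\le k_0<N$. Set $\eps_i(k)=k_0/N$ for $k\le k_0$ and $\eps_i(k)=1$ otherwise, so that $\beta_i=\beta_0=B(N,k_0/N;k_0)<1$. Fix $\rho\in(\beta_0,1)$, and let $\cR(\bk)$ contain the $\bv$ for which $v_i>\eps_i(k_i)$ holds for at most $\rho m$ indices. Then
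\[
\gamma^\star(\bH)=0\qquad\text{for every $m$ and every }\bH\ge\bN .
\]
For monotone schemes the exact confidence is $B(m,\beta_0;\lfloor\rho m\rfloor)$, which is at least $1-e^{-2m(\rho-\beta_0)^2}$ by Hoeffding's inequality. For $m=100$, $N=1000$, $k_0=10$ and $\rho=0.8$, the exact confidence exceeds $1-10^{-5}$. \sqed
\end{exmp}

That some ordering is needed is known already for $m=1$ \cite[Proposition~2]{Cal26b}. The next example, modeled on the folklore hat-guessing game, shows that ordering each criterion separately is not enough.

\begin{exmp}\label{ex:hats}
Let $m\ge2$, let $\delta$ be uniform on $[0,1)$, and call $\lfloor m\delta\rfloor$ its color. Decisions are datasets, up to order. A \emph{guess for $i$} is a dataset with no scenario of label $i$ and exactly one of every other label. It is appropriate for $(\delta,i)$ if its colors and the color of $\delta$ sum to $i$ modulo $m$. In no other case is a decision appropriate for a scenario. If $\cD$ contains a guess that is appropriate for all its remaining scenarios, $\cM(\cD)$ is this guess. Otherwise $\cM(\cD)=\cD$.

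This scheme is consistent and non-degenerate, and it is monotone in each $\cD_i$ when the other lists are held fixed. For $\bN=\bone$, there is always an $i$ with $s_i^\star=0$ and $V_i^\star=1-1/m$. Relation \eqref{eq:coupling} would bound the probability of this event by $1-(1-1/m)^m\le3/4$. \sqed
\end{exmp}

\section{Joint risk assessment}\label{sec:joint}

The joint risk bounds in \cite[Propositions~2--4]{source} use non-degeneracy only through Theorem~\ref{thm:source} with $\bH=\bN$. By Theorem~\ref{thm:general}, they hold for all consistent schemes, with the complexity defined as above. We now derive sharper bounds by working with the weighted sum of the risks,
\begin{equation}\label{eq:W}
W(z)=\sum_{i=1}^mN_iV_i(z),\qquad\text{for which}\qquad V(z)\le\sum_{i=1}^mV_i(z)\le\frac{W(z)}{\Nlb}.
\end{equation}

\subsection{Evaluation based on a pooled dataset}
The \emph{pooled problem} is the single-criterion problem in which scenarios $(\delta,i)$ are drawn independently, with $\delta\sim\bbP$ and an independent random label that equals $i$ with probability $p_i=N_i/|\bN|$. They are sorted by label and passed to $\cM$. The risk of $z$ in this problem is $W(z)/|\bN|$, and consistency, monotonicity and non-degeneracy are inherited from the original problem. Let $\tilde s$ and $\tilde V$ be its complexity and risk with $|\bN|$ scenarios.

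\begin{prop}\label{prop:pool}
For a consistent, non-degenerate problem and every function $g\ge0$,
\[
\E\Big[\prod_{i=1}^m\Big(1-\frac{s_i^\star}{N_i}\Big)^{1/2}\,g\Big(|\bs|,\frac{W(z^\star)}{|\bN|}\Big)\Big]\le\E\,g(\tilde s,\tilde V).
\]
\sqed
\end{prop}

When $|\bs|\le K<\Nlb$, the product is at least $(1-K/\Nlb)^{1/2}$. On this event, any single-criterion certificate for $|\bN|$ scenarios, one- or two-sided, therefore applies to $W(z^\star)/|\bN|$. Its failure probability is multiplied by at most $(1-K/\Nlb)^{-1/2}$, whatever $m$ is.

\subsection{A-priori joint risk assessment}
The hypotheses of the next result are those of \cite[Propositions~3 and~4]{source}.

\begin{prop}\label{prop:apriori}
Consider a consistent, non-degenerate problem in which i.i.d.\ datasets of every size have, almost surely, at most $K$ support scenarios, where $1\le K<\Nlb$. Let $C=(1-K/\Nlb)^{-1/2}$. Then, for $0<x<|\bN|$ and $0<\eps<1$,
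\begin{align}
\Pr\{W(z^\star)>x\}&\le C\,B\big(|\bN|,\,x/|\bN|;\,K-1\big),\label{eq:apW}\\
\Pr\{V(z^\star)>\eps\}&\le C\,B\big(|\bN|,\,\Nlb\eps/|\bN|;\,K-1\big),\label{eq:apV}\\
\Pr\{V(z^\star)>\eps\}&\le C\,\Pi(\Nlb\eps;\,K-1).\label{eq:apU}
\end{align}
For every $m$, $\bN$ and $K$, there is such a problem for which \eqref{eq:apW} is an equality when $C$ is replaced by $1$. If $\bN=N\bone$, the same is true of \eqref{eq:apV}. \sqed
\end{prop}

With equal sizes, the worst-case probability that the joint risk exceeds $\eps$ is thus between $B(mN,\eps/m;K-1)$ and $C$ times this number. The bound \eqref{eq:apU} does not depend on $m$, and it is optimal among such bounds up to the factor $C$.

\subsection{Degenerate problems and scalability in $m$}

\begin{prop}\label{prop:degenerate}
Let $K<\Nlb$ be a non-negative integer, $\kappa=K/\Nlb$, and $\theta\in(0,1-\kappa)$. Suppose that
\[
c_\theta=\sqrt{1-\kappa}\,\Big(1-Ke^{-\Nlb(1-\kappa-\theta)^2/2}\Big)>0 .
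\]
Under Assumption~\ref{ass:cons}, for every $x>0$,
\begin{equation}\label{eq:deg}
\Pr\{|\bs|\le K,\ W(z^\star)>x\}\le c_\theta^{-1}\,\theta^{-K}e^{-(1-\theta)x}.
\end{equation}
If Assumption~\ref{ass:mono} also holds, the right-hand side can be multiplied by $\Pi(\theta x;K)$. \sqed
\end{prop}

Taking $x=\Nlb\eps$ bounds the joint risk, again independently of $m$. The bound for monotone schemes is at most $c_\theta^{-1}\theta^{-K}\Pi(x;K)$. For fixed $K$ and $\theta=1-\kappa-\Nlb^{-1/3}$, this is $(1+o(1))\,\Pi(x;K)$ as $\Nlb\to\infty$, uniformly in $m$ and $x$. By Corollary~\ref{cor:exact} with $m=1$, the limit $\Pi(x;K)$ cannot be lowered for any fixed $x$.

Table~\ref{tab} evaluates the bounds in the setting of the numerical study of \cite[Section~4.4]{source}.

\begin{table}[ht]
\centering
\caption{Levels of joint risk certified for all $m$ with confidence $1-10^{-5}$, when $N_i=1000$ and the total complexity never exceeds $K=100$. By the last part of Proposition~\ref{prop:apriori}, the level $0.148$ cannot be certified for all $m$.}\label{tab}
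\medskip
\begin{tabular}{llc}
\hline
Result & Hypothesis besides consistency & Level\\
\hline
\cite[Proposition~4]{source} & non-degeneracy & $0.172$\\
Proposition~\ref{prop:degenerate}, $\theta=0.64$ & none & $0.157$\\
Proposition~\ref{prop:degenerate}, $\theta=0.78$ & monotonicity & $0.152$\\
Proposition~\ref{prop:apriori} & non-degeneracy & $0.149$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}
The one-sided multi-criteria scenario theory does not need non-degeneracy. For monotone schemes, the individual risks are moreover dominated by independent order statistics, which gives exact confidence levels for patterns of certificate failures. For non-degenerate problems with equal dataset sizes and bounded complexity, the worst-case tail of the joint risk is determined up to a factor that does not depend on the number of criteria. Two questions remain open. We have not determined the exact worst-case confidence of an arbitrary region, and we do not know whether the two realizations in Theorem~\ref{thm:decoupling} can be taken to be the same for every $m$.

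\appendix

\section{Proof of Theorem~\ref{thm:general}}
Assumption~\ref{ass:cons} is in force throughout the Appendix. We start with two lemmas that are also used later.

\begin{lem}\label{lem:support}
Let $\cS$ be a support list of an arbitrary dataset $\cD$, and let $\cS\subseteq\cD'\subseteq\cD$. Then $\cM(\cD')=\cM(\cD)$. Every support scenario of $\cD$ is a support scenario of $\cD'$, and every support scenario of $\cD'$ belongs to $\cS$. \sqed
\end{lem}
\begin{proof}
The decision $\cM(\cS)$ is appropriate for $\cD\setminus\cS$, hence for $\cD'\setminus\cS$. So $\cM(\cD')=\cM(\cS)=\cM(\cD)$. By the same argument, deleting from $\cD'$ a scenario outside $\cS$ does not change the decision, which proves the last claim. With $\cD'=\cD$, this shows that a support scenario $x$ of $\cD$ lies in every support list of $\cD$. In particular $x\in\cD'$, and $\cD'\setminus\{x\}$ is not a support list of $\cD$. So $x$ is a support scenario of $\cD'$.
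\end{proof}

Let $\cD$ be an i.i.d.\ dataset of size $\bh$, and let $\bl\le\bh$. A \emph{random subsample} $\cD'$ of size $\bl$ keeps a uniformly chosen set of $l_i$ positions in each list, independently across lists and of the data. Then $\cD'$ is an i.i.d.\ dataset, and the deleted scenarios are i.i.d.\ and independent of it. By Assumption~\ref{ass:cons},
\begin{equation}\label{eq:s1}
\Pr\{\cM(\cD')=\cM(\cD)\mid\cD'\}=\big(\bone-\bV(\cM(\cD'))\big)^{\bh-\bl}.
\end{equation}
On the other hand, if $\cS\subseteq\cD$ is determined by $\cD$ and has size $\bk$, then
\begin{equation}\label{eq:s2}
\Pr\{\cS\subseteq\cD'\mid\cD\}=\binom{\bl}{\bk}\Big/\binom{\bh}{\bk}.
\end{equation}

\begin{lem}\label{lem:sub}
The pair $(\bs,\Vs)$ is almost surely admissible. Let $\cD$ have size $\bN$, let $\cS$ be its selected support list, and let $\cD'$ be a random subsample of size $\bl\le\bN$. Then, for every function $g\ge0$,
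\begin{equation}\label{eq:sub}
\E\big[\ind_{\{\cS\subseteq\cD'\}}\,(\bone-\Vs)^{\bl-\bN}g(\cD')\big]\le\E\,g(\cD').
\end{equation}
\sqed
\end{lem}
\begin{proof}
By \eqref{eq:s1}, the event that $\cM(\cD')=z^\star$ and $(\bone-\Vs)^{\bN-\bl}=0$ has probability zero. By Lemma~\ref{lem:support}, $\cS\subseteq\cD'$ implies $\cM(\cD')=z^\star$. To obtain \eqref{eq:sub}, discard the null event, enlarge the indicator to that of $\{\cM(\cD')=z^\star\}$, replace $\Vs$ with $\bV(\cM(\cD'))$, and condition on $\cD'$ using \eqref{eq:s1}.

Now let $\cD'$ omit just one scenario, of label $i$. The same null event and \eqref{eq:s2} give $\E[(1-s_i^\star/N_i)\ind_{\{V_i^\star=1\}}]=0$. This holds for every $i$, which is admissibility.
\end{proof}

We claim that
\begin{equation}\label{eq:moment}
\E\,\mu_{\bh}(\bs,\Vs)\le1\qquad\text{for all }\bh\le\bH .
\end{equation}
Put $\bl=\bh\wedge\bN$, so that $l_i=h_i$ for $i\notin\cI$. Let $\be(\cdot)$ count the support scenarios in each list of a dataset. For $\cD'$ of size $\bl$, define
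\[
g(\cD')=\frac{\binom{\bh}{\be(\cD')}}{\binom{\bl}{\be(\cD')}}\,\big(\bone-\bV(\cM(\cD'))\big)^{\bh-\bl}.
\]
The ratio depends only on the $e_i(\cD')$ with $i\in\cI$. If $\cS\subseteq\cD'$, Lemma~\ref{lem:support} gives $e_i(\cD')=s_i^\star$ for these $i$, because $\cS_i$ consists of the support scenarios in $\cD_i$. Also, $\bs\le\bl$ if and only if $\bs\le\bh$. By \eqref{eq:s2}, the left-hand side of \eqref{eq:sub} therefore equals $\E\,\mu_{\bh}(\bs,\Vs)$.

It remains to show that $\E\,g(\cD')\le1$. This number depends only on the law of $\cD'$, so we may now take $\cD'$ to be a random subsample of an i.i.d.\ dataset $\cD''$ of size $\bh$. Only scenarios with label in $\cI$ are deleted. Suppose that $\cM(\cD')=\cM(\cD'')$. Then $\cD'$ contains all support scenarios of $\cD''$. Hence it contains the support list of $\cD''$ provided by Assumption~\ref{ass:nd}, and Lemma~\ref{lem:support} gives $e_i(\cD')=e_i(\cD'')$ for $i\in\cI$. Using \eqref{eq:s1}, and then \eqref{eq:s2} for the support scenarios of $\cD''$, we get
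\[
\E\,g(\cD')=\E\Bigg[\ind_{\{\cM(\cD')=\cM(\cD'')\}}\frac{\binom{\bh}{\be(\cD'')}}{\binom{\bl}{\be(\cD'')}}\Bigg]\le1 .
\]
This proves \eqref{eq:moment}.

Finally, let $\{\lambda_{\bh}\}$ be feasible for \eqref{eq:gstar}. Since $(\bs,\Vs)$ is admissible, $\mu_{\bN}=1$, and $\lambda_{\bh}\le0$ for $\bh\ne\bN$,
\[
\Pr\{\Vs\in\cR(\bs)\}\ge\lambda_{\bN}+\sum_{\bh\ne\bN}\lambda_{\bh}\,\E\,\mu_{\bh}(\bs,\Vs)\ge\sum_{\bh\le\bH}\lambda_{\bh}.
\]
Taking the supremum completes the proof. \qed

\section{Proof of Theorem~\ref{thm:decoupling}}

\subsection{A dimension count}
Fix $n\ge\max_iN_i$ and a dataset of size $n\bone$, called the \emph{pool}. We identify the scenario at position $a$ of list $i$ with the pair $x=(i,a)$, and write $\pos(x)=a$. Let $\cA$ be the family of subsets of the pool that have $N_i$ elements in list $i$, for each $i$. Let $\mathcal E_n$ be the set of arrays with entries in $\{0,\dots,n-1\}$ and non-decreasing rows.

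Suppose that, for each $A\in\cA$ and $x\in A$, we are given a real polynomial $q_{A,x}$ in one variable, of degree $d_A(x)\le n-1$. Enumerating each list of $A$ turns $d_A$ into an array. Define $p_A:\cA\to\bbR$ by
\begin{equation}\label{eq:pA}
p_A(A')=\sum_{\tau}\ \prod_{x\in A}q_{A,x}\big(\pos(\tau x)\big),
\end{equation}
where $\tau$ ranges over the label-preserving bijections from $A$ to $A'$.

\begin{lem}\label{lem:dim}
Suppose that the functions $p_A$, $A\in\cA$, are linearly independent. Let $w\ge0$ be a function of arrays that is non-increasing in each entry and invariant under permutations within rows. Then
\begin{equation}\label{eq:dim}
\sum_{A\in\cA}w(d_A)\le\sum_{d\in\mathcal E_n}w(d).
\end{equation}
\sqed
\end{lem}
\begin{proof}
For an array $d$ of non-negative integers, let $f_d(A')=\sum\prod_{i,j}a_{ij}^{d_{ij}}$, where the sum is over all arrays $(a_{ij})$ whose row $i$ enumerates the positions of $A'$ in list $i$. Permuting the entries within a row of $d$ does not change $f_d$. Expanding the polynomials in \eqref{eq:pA} shows that $p_A$ is a linear combination of the $f_d$ with $d\le d_A$ entry-wise. So, for $t\ge0$, the $p_A$ with $w(d_A)>t$ lie in the span of the $f_d$ with $d\in\mathcal E_n$ and $w(d)>t$. By linear independence,
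\[
\#\{A\in\cA:w(d_A)>t\}\le\#\{d\in\mathcal E_n:w(d)>t\}.
\]
Integrating over $t\ge0$ gives \eqref{eq:dim}.
\end{proof}

\subsection{Two triangular systems}
For each $A\in\cA$, let $z_A=\cM(A)$ and let $S_A$ be any support list of $A$. Let $G_A$ be the set of pool scenarios outside $S_A$ for which $z_A$ is appropriate. Assumption~\ref{ass:cons} gives $A\setminus S_A\subseteq G_A$. For $x=(i,a)$, put
\[
r_A(x)=\#\{b>a:(i,b)\in G_A\},\qquad g_{A,i}=\#\{b:(i,b)\in G_A\},
\]
and let $\Sigma(A)=\sum_{x\in A}\pos(x)$. Each $q_{A,x}$ below is monic with simple roots in $\{1,\dots,n\}$, and is specified by these roots. In all cases $q_{A,x}(\pos(x))\ne0$.

\paragraph{First system.} Let $x=(i,a)\in A$.
\begin{itemize}
\item If $x\in S_A$, the roots are all $b\ne a$, so $d_A(x)=n-1$.
\item If $x\notin S_A$, the roots are the $b>a$ with $(i,b)\in G_A$, so $d_A(x)=r_A(x)$.
\end{itemize}
Suppose that $\tau$ contributes a non-zero term to $p_A(A')$. Then $\tau$ fixes every element of $S_A$. Hence $S_A\subseteq A'$, and $z_A=\cM(S_A)\preceq z_{A'}$ by Assumption~\ref{ass:mono}. If $z_{A'}=z_A$, then Assumption~\ref{ass:cons} gives $A'\setminus S_A\subseteq G_A$. The choice of the roots then forces $\pos(\tau x)\le\pos(x)$ for all $x\in A$. So either $\Sigma(A')<\Sigma(A)$, or $\tau$ is the identity and $A'=A$.

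Write $A\lhd A'$ if $z_A\prec z_{A'}$, or if $z_A=z_{A'}$ and $\Sigma(A')<\Sigma(A)$. This is a strict partial order on $\cA$. We have shown that $p_A(A')=0$ unless $A'=A$ or $A\lhd A'$, and that $p_A(A)=\prod_{x\in A}q_{A,x}(\pos(x))\ne0$. In a linear extension of $\lhd$, the matrix $(p_A(A'))$ is triangular with non-zero diagonal. So the $p_A$ are linearly independent.

\paragraph{Second system.} Here we suppose that the support scenarios of every subset of the pool form a support list of that subset, and that $S_A$ consists of the support scenarios of $A$. Let $x=(i,a)\in A$.
\begin{itemize}
\item If $x\in S_A$, the roots are the $b\ne a$ with $(i,b)\notin G_A$, so $d_A(x)=n-1-g_{A,i}$.
\item If $x\notin S_A$, the roots are the $b$ such that $b<a$ or $(i,b)\notin G_A$, so $d_A(x)=n-1-r_A(x)$.
\end{itemize}
Suppose that $\tau$ contributes a non-zero term to $p_A(A')$. Then $\tau x\in G_A\cup\{x\}$ for $x\in S_A$, while $\tau x\in G_A$ and $\pos(\tau x)\ge\pos(x)$ for $x\notin S_A$. Hence $A'\subseteq T:=S_A\cup G_A$. Assumption~\ref{ass:cons} gives $\cM(T)=z_A$, and so $z_{A'}\preceq z_A$.

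Suppose that $z_{A'}=z_A$, and let $S$ be the set of support scenarios of $T$. Both $A$ and $A'$ are support lists of $T$, so both contain $S$. Since $S$ is itself a support list of $T$, Lemma~\ref{lem:support} applied to $S\subseteq A\subseteq T$ gives $S_A\subseteq S$. Therefore $S_A\subseteq A'$. An element of $S_A$ can only be the image of itself, so $\tau$ fixes every element of $S_A$. It follows that either $\Sigma(A')>\Sigma(A)$, or $\tau$ is the identity and $A'=A$. Thus $p_A(A')=0$ unless $A'=A$ or $A'\lhd A$, and $p_A(A)\ne0$. The $p_A$ are again linearly independent.

\subsection{Passage to the limit}
Let the pool be i.i.d., and let $\phi\in\Phi$ be continuous. For each $A\in\cA$, independently, put each list of $A$ in uniformly random order, and let $S_A$ be the support list that the selection rule chooses from the resulting dataset. Then draw $A$ uniformly from $\cA$, independently of everything else. Let $\cD$ be the corresponding ordered dataset, and let $a_{ij}$ be the position in the pool of the $j$-th scenario of $\cD_i$.

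The rows of $(a_{ij})$ are independent, uniformly distributed sequences of distinct positions. So $(a_{ij}/n)$ converges in law to $U$ as $n\to\infty$. The dataset $\cD$ is i.i.d.\ of size $\bN$ and independent of $(a_{ij})$. Given $\cD$ and $(a_{ij})$, the other pool scenarios are still i.i.d., and each of those with label $i$ lies in $G_A$ independently with probability $1-V_i^\star$. The scenarios of $A$ itself affect each count by at most $N_i$. Chebyshev's inequality therefore gives, in probability,
\begin{equation}\label{eq:lln}
\Big(1-\frac{r_A(i,a_{ij})}{n}\Big)-\Big(V_i^\star+(1-V_i^\star)\frac{a_{ij}}{n}\Big)\to0,
\qquad
\Big(1-\frac{g_{A,i}}{n}\Big)-V_i^\star\to0 .
\end{equation}
The indices $(i,j)$ that belong to the support list are determined by $\cD$. Using \eqref{eq:lln}, the uniform continuity and the symmetry of $\phi$, and conditioning on $\cD$, we obtain
\begin{align*}
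\E\,\phi(1-d_A/n)&\to\E\,\phi^-(\bs,\Vs)&&\text{for the first system,}\\
\E\,\phi(d_A/n)&\to\E\,\phi^+(\bs,\Vs)&&\text{for the second system.}
\end{align*}
The arrays in $\mathcal E_n$ with no repeated entry in any row are in bijection with $\cA$, and
\[
|\mathcal E_n|/|\cA|=\prod_i\binom{n+N_i-1}{N_i}\Big/\binom{n}{N_i}\to1.
\]
Hence $|\cA|^{-1}\sum_{d\in\mathcal E_n}\phi(d/n)$ and $|\cA|^{-1}\sum_{d\in\mathcal E_n}\phi(1-d/n)$ both tend to $\E\,\phi(U)$.

Apply \eqref{eq:dim} to the first system with $w(d)=\phi(1-d/n)$. Divide by $|\cA|$, take expectations and let $n\to\infty$. This gives \eqref{eq:dom} for continuous $\phi$. In a non-degenerate problem, the hypotheses of the second system hold almost surely, since the pool has finitely many subsets. The same steps with $w(d)=\max\phi-\phi(d/n)$ give the inequality in (b) for continuous $\phi$.

We now use Strassen's theorem \cite{Str65}: if random vectors $X,X'$ in $\bbR^p$ satisfy $\E f(X)\le\E f(X')$ for all bounded, continuous, non-decreasing $f$, then they can be realized so that $X\le X'$ almost surely. Let $Y^\pm$ have the law of $Y^\pm(\bs,\Vs)$ conditionally on $(\bs,\Vs)$. Sorting the rows of an array is a continuous non-decreasing map. So $Y^-$ and $U$ can be realized with $Y^-_{i,(j)}\le U_{i,(j)}$ for all $i,j$. We adjoin $(\bs,\Vs)$ using its conditional law given $Y^-$. This proves \eqref{eq:dom} for all $\phi\in\Phi$. It also proves \eqref{eq:coupling}, because $V_i^\star\le Y^-_{i,(s_i^\star+1)}$ when $s_i^\star<N_i$, and the case $s_i^\star=N_i$ is trivial. Part (b) follows in the same way from $U_{i,(j)}\le Y^+_{i,(j)}$ and from $Y^+_{i,(s_i^\star)}=V_i^\star$ for $s_i^\star\ge1$. \qed

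\section{Proofs for the corollaries and the examples}

\subsection{Proof of Corollary~\ref{cor:region}}
If $\phi$ is feasible for $\gamma^\dagger$, then Lemma~\ref{lem:sub} and \eqref{eq:dom} give $\Pr\{\Vs\notin\cR(\bs)\}\le\E\,\phi^-(\bs,\Vs)\le\E\,\phi(U)$. This is the first inequality.

For the second, let $\{\lambda_{\bh}\}$ be feasible for \eqref{eq:gstar} with $\bH=\bN$. Choose $\eta\in(0,1)$ such that $\eta\le2^{-|\bN|}|\lambda_{\bh}|$ whenever $\lambda_{\bh}\ne0$. Let $\nu_i(u)$ be the number of entries in row $i$ of $u$ that are at least $1-\eta$, and define
\[
\phi_{\bh}(u)=\prod_{i=1}^m\frac{\binom{\nu_i(u)}{N_i-h_i}}{\binom{N_i}{N_i-h_i}\,\eta^{N_i-h_i}},
\qquad
\phi=1-\lambda_{\bN}+\sum_{\bh\ne\bN}|\lambda_{\bh}|\,\phi_{\bh}\ \in\Phi .
\]
A binomial variable $\nu$ with parameters $(n,t)$ satisfies $\E\binom{\nu}{j}=\binom njt^j$. Hence $\E\,\phi_{\bh}(U)=1$ and $1-\E\,\phi(U)=\sum_{\bh}\lambda_{\bh}$. For the array $Y^-(\bk,\bv)$, the $\nu_i$ are independent binomial variables with parameters $N_i-k_i$ and $\eta/\max\{1-v_i,\eta\}$. Therefore
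\[
\phi_{\bh}^-(\bk,\bv)=\mu_{\bh}\big(\bk,\bv\wedge(1-\eta)\bone\big).
\]
Let $(\bk,\bv)$ be admissible with $\bv\notin\cR(\bk)$. If $\phi_{\bh}^-(\bk,\bv)=\mu_{\bh}(\bk,\bv)$ whenever $\lambda_{\bh}\ne0$, then $\phi^-(\bk,\bv)=1-\sum_{\bh}\lambda_{\bh}\mu_{\bh}(\bk,\bv)\ge1$. Otherwise there are $\bh\ge\bk$ and $i$ with $\lambda_{\bh}\neq0$, $h_i<N_i$ and $v_i>1-\eta$. In this case $\phi^-(\bk,\bv)\ge|\lambda_{\bh}|\,2^{-|\bN|}/\eta\ge1$. So $\phi$ is feasible, and $\gamma^\dagger\ge\sum_{\bh}\lambda_{\bh}$. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}
In the realization \eqref{eq:coupling}, $J^\star$ is contained in the set of $i$ such that $U_{i,(k+1)}>\eps_i(k)$ for some $k<N_i$. The rows of $U$ are independent, so this set has the law of $J$. This proves the upper bound.

For the lower bound we run $m$ separate threshold rules. Let $\delta$ be uniform on $[0,1)$, fix $\eta>0$, and set $t_i(k)=\min\{\eps_i(k)+\eta,1\}$ for $k<N_i$ and $t_i(k)=1$ for $k\ge N_i$. Given a dataset, let $k_i$ be the least $k$ such that at most $k$ scenarios in list $i$ are smaller than $t_i(k)$. Since $t_i$ is non-decreasing, exactly $k_i$ scenarios in list $i$ are smaller than $t_i(k_i)$. The decision is the collection of these scenarios over all $i$, and it is appropriate for $(\delta,i)$ if $\delta\ge t_i(k_i)$.

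Adding scenarios never decreases $k_i$. It leaves $k_i$ unchanged exactly when no added scenario of label $i$ is smaller than $t_i(k_i)$. So the scheme is consistent, and it is monotone for inclusion. The scenarios in the decision reproduce it, and deleting any one of them changes it. Hence the problem is non-degenerate, with $s_i^\star=k_i$ and $V_i^\star=t_i(k_i)$.

Suppose that, for some $k<N_i$, the $(k+1)$-th smallest scenario of $\cD_i$ is at least $\eps_i(k)+\eta$. Then $k_i\le k$ and $\eps_i(k_i)+\eta<1$, so $i\in J^\star$. These events are independent over $i$, and their probabilities tend to $\beta_i$ as $\eta\downarrow0$. \qed

\subsection{Verification of Example~\ref{ex:gap}}
Let $\bk=k_0\bone$. For $k_0/N<t<1$, the pair $(\bk,t\bone)$ is admissible and $t\bone\notin\cR(\bk)$. Letting $t\downarrow k_0/N$, every feasible point of \eqref{eq:gstar} satisfies $\sum_{\bh}\lambda_{\bh}\mu_{\bh}(\bk,\bk/N)\le0$.

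Consider the sequence $\binom{h}{k_0}(1-k_0/N)^h$, $h\ge k_0$. The ratio of term $h+1$ to term $h$ is $(1-k_0/N)/(1-k_0/(h+1))$, which is at least one exactly when $h+1\le N$. So the sequence is largest at $h=N$, and $\mu_{\bh}(\bk,\bk/N)\le1$ for all $\bh$. By the sign constraints, $\sum_{\bh}\lambda_{\bh}\le\sum_{\bh}\lambda_{\bh}\mu_{\bh}(\bk,\bk/N)\le0$. The zero multipliers are feasible, so $\gamma^\star(\bH)=0$. \qed

\subsection{Verification of Example~\ref{ex:hats}}
If a guess for $i$ is appropriate for the rest of $\cD$, then every list other than $\cD_i$ has exactly one element, and the guess consists of these lists. If this held for two different indices, $\cD$ would have size $\bone$ and its color sum would have two different residues. So $\cM$ is well defined.

The decision is always a part of the dataset that is appropriate for the rest. Hence, if adding scenarios leaves it unchanged, it is appropriate for them. Conversely, only a guess can be appropriate for added scenarios, and it then remains the decision. This is consistency. Each list of the decision is either empty or an entire list of $\cD$, so deleting any of its scenarios changes it. The decision also reproduces itself, so the problem is non-degenerate.

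If the decision changes when only $\cD_i$ is enlarged, the new decision is not a guess for $i$, since that guess would already have been selected. It therefore contains the whole enlarged list. So the number of scenarios of label $i$ in the decision strictly increases, which gives monotonicity in $\cD_i$. Finally, for $\bN=\bone$ the decision is the guess for the index $i$ congruent to the color sum, and it has $s_i^\star=0$ and $V_i^\star=1-1/m$. \qed

\section{Proof of Propositions~\ref{prop:pool}--\ref{prop:degenerate}}
For $j\ge1$, let $\omega(j)=j^je^{-j}/j!$. Since $(1+1/j)^j<e<(1+1/j)^{j+1/2}$,
\begin{equation}\label{eq:omega}
\omega(j)\ \text{is decreasing}\qquad\text{and}\qquad\sqrt j\,\omega(j)\ \text{is increasing}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:pool}}
We first recall a representation from \cite[Appendix~A]{source}. Let $\cS$ be the part of an i.i.d.\ dataset $\cD$ at a fixed set of positions. By non-degeneracy and Lemma~\ref{lem:support}, almost surely, $\cS$ is the set of support scenarios of $\cD$ if and only if all its elements are support scenarios of $\cS$ and $\cM(\cS)$ is appropriate for $\cD\setminus\cS$. Let $F_{\bk}$ be the law of $\bV(\cM(\cS))$ for an i.i.d.\ dataset $\cS$ of size $\bk$, restricted to the event that all its elements are support scenarios. For datasets of size $\bh$, the joint law of complexity and risks is then
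\begin{equation}\label{eq:rep}
\binom{\bh}{\bk}(\bone-\bv)^{\bh-\bk}F_{\bk}(\dd\bv),\qquad\bk\le\bh .
\end{equation}

Put $n=|\bN|$ and $\bar v=\sum_ip_iv_i$. In the pooled problem, $\bh$ is multinomial with parameters $n$ and $\bp$. Averaging \eqref{eq:rep} with the multinomial theorem gives
\begin{equation}\label{eq:reppool}
\E\,g(\tilde s,\tilde V)=\sum_{|\bk|\le n}\int g(|\bk|,\bar v)\,\frac{n!\,\bp^{\bk}}{(n-|\bk|)!\prod_ik_i!}\,(1-\bar v)^{n-|\bk|}F_{\bk}(\dd\bv).
\end{equation}
We compare this with \eqref{eq:rep} for $\bh=\bN$. The weight in the proposition vanishes if $k_i=N_i$ for some $i$, so assume that $\br=\bN-\bk\ge\bone$. Apply the arithmetic-geometric mean inequality with weights $r_i/|\br|$ to the numbers $p_i(1-v_i)|\br|/r_i$. It gives
\[
(\bone-\bv)^{\br}\le(1-\bar v)^{|\br|}\prod_i\Big(\frac{r_i}{|\br|\,p_i}\Big)^{r_i}.
\]
Hence $\binom{\bN}{\bk}(\bone-\bv)^{\br}$ is at most the coefficient of $g\,F_{\bk}$ in \eqref{eq:reppool} multiplied by
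\[
\frac{|\br|!}{n!}\,\frac{n^n}{|\br|^{|\br|}}\prod_i\frac{N_i!\,r_i^{r_i}}{r_i!\,N_i^{N_i}}
=\frac{\omega(n)}{\omega(|\br|)}\prod_i\frac{\omega(r_i)}{\omega(N_i)}
\le\prod_i\Big(1-\frac{k_i}{N_i}\Big)^{-1/2},
\]
where we used \eqref{eq:omega}. Multiplying by the weight and by $g$, integrating, and summing over $\bk$ proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:apriori}}
Let $n=|\bN|$. The pooled problem is consistent and non-degenerate, and its complexity is at most $K$ at every sample size. It therefore satisfies the classical bound
\begin{equation}\label{eq:classical}
\Pr\{\tilde V>t\}\le B(n,t;K-1),\qquad0<t<1;
\end{equation}
see \cite{CG08,CG18,Cal26a}. For completeness we give the argument, which comes from \cite{CG18}.

Let $\tilde F_k$ be the measures in \eqref{eq:rep} for the pooled problem; they vanish for $k>K$. Since \eqref{eq:rep} has total mass one, the identity
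\[
\sum_{k=0}^K\frac1{k!}\int q^{(k)}(1-v)\,\tilde F_k(\dd v)=q(1)
\]
holds for $q(y)=y^h$ and every $h\ge0$. By linearity and density, it holds for all $q\in C^K[0,1]$. Take a continuous $\chi:[0,1]\to[0,1]$ equal to one on $[0,1-t]$. Define $q$ by
\[
q^{(K)}(y)=\frac{n!}{(n-K)!}\,y^{n-K}\chi(y),\qquad q(0)=\dots=q^{(K-1)}(0)=0.
\]
The derivatives of $q$ of order $0,\dots,K$ are non-negative, and they agree with those of $y^n$ on $[0,1-t]$. So $\Pr\{\tilde V\ge t\}\le q(1)$. As $\chi$ decreases to the indicator of $[0,1-t]$, the value $q(1)$ tends to
\[
\frac{n!}{(n-K)!\,(K-1)!}\int_0^{1-t}y^{n-K}(1-y)^{K-1}\dd y=B(n,t;K-1),
\]
which proves \eqref{eq:classical}.

Since $\prod_i(1-s_i^\star/N_i)\ge1-K/\Nlb$, Proposition~\ref{prop:pool} and \eqref{eq:classical} give \eqref{eq:apW}. Then \eqref{eq:apV} follows from \eqref{eq:W}. For \eqref{eq:apU}, add a dummy criterion that every decision meets and whose scenarios are ignored by $\cM$. This changes neither $V(z^\star)$ nor the support scenarios. Apply \eqref{eq:apV} and let the size of the dummy list tend to infinity.

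For the equality cases, let $\delta$ be uniform on $[0,1)$, and let the score of $(\delta,i)$ be the fractional part of $\delta-(i-1)/m$. The decision is the sorted vector of the $K$ smallest scores in the dataset, padded with ones if necessary. Let $T$ be its last entry. The decision is appropriate for the scenarios with score at least $T$. This scheme is consistent and monotone, and it has at most $K$ support scenarios. It is non-degenerate because the scores are almost surely distinct.

The scores are independent and uniform, so $\Pr\{T>t\}=B(n,t;K-1)$. Criterion $i$ is violated on the arc of length $T$ that starts at $(i-1)/m$. Hence $W(z^\star)=nT$ and $V(z^\star)=\min\{mT,1\}$, which gives both equalities. \qed

\subsection{Proof of Proposition~\ref{prop:degenerate}}
Call a dataset \emph{bad} if it has a support list with at most $K$ scenarios in total and its decision has $W>x$. Let $Q(\bh)$ be the probability that an i.i.d.\ dataset of size $\bh$ is bad, and let $E=\{|\bs|\le K,\ W(z^\star)>x\}$.

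Given $\bh\in\bbN_0^m$, put $\bl=\bh\wedge\bN$ and apply \eqref{eq:sub} with
\[
g(\cD')=\big(\bone-\bV(\cM(\cD'))\big)^{\bh-\bl}\,\ind_{\{\cD'\text{ is bad}\}}.
\]
A bad dataset stays bad when we add scenarios for which its decision is appropriate, so $\E\,g(\cD')\le Q(\bh)$. On $E\cap\{\cS\subseteq\cD'\}$ the subsample is bad. With \eqref{eq:s2}, we obtain
\[
\E\Bigg[\ind_E\,\frac{\binom{\bh\wedge\bN}{\bs}}{\binom{\bN}{\bs}}\,(\bone-\Vs)^{\bh-\bN}\Bigg]\le Q(\bh).
\]
On $E$ we have $s_i^\star<N_i$, hence $V_i^\star<1$ almost surely, for all $i$. Now average over independent Poisson variables $h_i$ with means $\theta N_i$, and let $\bar Q$ be the average of $Q(\bh)$. This gives
\begin{equation}\label{eq:poisson}
\E\Big[\ind_E\prod_{i=1}^mR(N_i,s_i^\star,V_i^\star)\Big]\le\bar Q,
\qquad
R(N,k,v)=\sum_{h\ge k}e^{-\theta N}\frac{(\theta N)^h}{h!}\,\frac{\binom{h\wedge N}{k}}{\binom Nk}(1-v)^{h-N}.
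\end{equation}

We bound $R$ from below for $N\ge\Nlb$ and $v<1$. For $k=0$,
\[
R(N,0,v)=e^{-\theta Nv}(1-v)^{-N}\ge e^{(1-\theta)Nv}.
\]
For $1\le k\le K$, put $r=N-k$ and $y=N(1-v)$, and keep only the terms with $h\le N$. Using $y^re^{-y}\le r^re^{-r}$ and $y\le N$, we get
\[
R(N,k,v)\ge\theta^ke^{-\theta Nv}\,\frac{r!\,N^N}{N!\,y^r}\,\Pi(\theta y;r)
\ge\theta^ke^{(1-\theta)Nv}\,\frac{\omega(N)}{\omega(r)}\,\Pi(\theta N;r).
\]
By \eqref{eq:omega}, $\omega(N)/\omega(r)\ge(1-k/N)^{1/2}$. Since $r\ge(1-\kappa)N$, the Chernoff bound for the Poisson law gives
\[
1-\Pi(\theta N;r)\le\exp\Big(-N\int_\theta^{1-\kappa}\frac{1-\kappa-t}{t}\,\dd t\Big)\le e^{-\Nlb(1-\kappa-\theta)^2/2}.
\]
On $E$, at most $K$ criteria have $s_i^\star\ge1$, and $\sum_is_i^\star/N_i\le\kappa$. So the product in \eqref{eq:poisson} is at least $c_\theta\,\theta^Ke^{(1-\theta)x}$ on $E$, and
\[
\Pr\{E\}\le c_\theta^{-1}\theta^{-K}e^{-(1-\theta)x}\,\bar Q.
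\]
Since $\bar Q\le1$, this proves \eqref{eq:deg}.

It remains to show that $\bar Q\le\Pi(\theta x;K)$ under Assumption~\ref{ass:mono}. For large $n$, consider the single-criterion problem with $n$ i.i.d.\ scenarios, each of which has label $i$ with probability $\theta N_i/n$ and a dummy label otherwise. Dummy scenarios are ignored by $\cM$, and every decision is appropriate for them. This problem is consistent and monotone, and its risk is $\theta W/n$. Apply \eqref{eq:coupling} with $m=1$ and a smallest support list. It shows that the dataset is bad with probability at most $B(n,\theta x/n;K)$. As $n\to\infty$, this bound tends to $\Pi(\theta x;K)$. The label counts converge in total variation to independent Poisson variables with means $\theta N_i$, so the probability that the dataset is bad tends to $\bar Q$. \qed

\end{document}
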